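\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\G}{\hat\Gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\en}[1]{\|#1\|_{\hat\Gamma}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Functional predictor selection under identifiability alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multivariate functional group LASSO for scalar-on-function regression in infinite-dimensional Hilbert spaces. Mahzarnia and Song proved its consistency in selection and in estimation under three assumptions: fourth moments, a range condition and an irrepresentable condition. We obtain both conclusions without any of the three. For every distribution of the predictors that makes the model identifiable, and for errors of bounded conditional variance, the estimator is consistent in norm. After a pruning step it also selects the active set exactly. Identifiability is necessary, and our conditions on the tuning parameter are necessary and sufficient. Selection succeeds even when all nonempty sets of predictors have the same optimal prediction risk. We also find exactly how many moments the unpruned estimator needs, and which concave corrections of the penalty can replace pruning. Two further results allow exponentially many predictors.
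\end{abstract}

\noindent\textbf{Keywords:} functional predictor selection, group lasso, oracle property, identifiability, irrepresentable condition

\section{Introduction}

Functional data analysis treats an observed curve or image as a point in a function space \citep{RS,HE}. When a scalar response is regressed on several such predictors, one wants to know which of them enter the model. We determine when this question can be answered consistently, and we show that the functional group LASSO with a pruning step answers it in all those cases.

For a fixed number of scalar predictors the situation is well understood. The LASSO \citep{Tib} and the group LASSO \citep{YL} select consistently only under irrepresentable conditions \citep{ZY,Zou,Bach}. For SCAD \citep{FL}, MCP \citep{Zhang} and the adaptive LASSO \citep{Zou}, a nonsingular covariance matrix is enough. Its smallest eigenvalue converts prediction error into coefficient error at a known rate. A covariance operator of infinite rank offers no such conversion.

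The functional theory has made up for this with further assumptions. Building on the analysis of multiple kernel learning by \citet{Bach}, \citet{MS} proved that the multivariate functional group LASSO (MFG-LASSO) is consistent in selection and in norm. They assume fourth moments, a range condition on the coefficients, and an irrepresentable condition that involves the inverse of a correlation operator. \citet{Bach} removes the irrepresentable inequality by adaptive weights but keeps the range condition and the invertibility. \citet{STS} relax that inequality with an elastic net. \citet{Lian} and \citet{FJR} truncate the predictors and impose smoothness and eigenvalue conditions, and \citet{Roche} proves oracle inequalities for prediction. The strongest recent selection results that we know allow the numbers of active and inactive predictors to grow. \citet{GLH} treat a functional elastic net for Gaussian data, under an irrepresentable condition and a bound on the correlation among the active predictors. \citet{WLZ} prove consistency of an extended BIC under polynomial eigenvalue decay and conditions on the covariance structure and the signal strength.

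An example shows what is left open. Let the predictors be the restrictions of one Gaussian process, with covariance $e^{-(s-t)^2}$, to disjoint time windows. The coefficients are identifiable. However, each window determines the whole process, so all maximal canonical correlations equal one and any single window can predict as well as all of them together. We know of no general selection theorem that covers such predictors. Our method does, because replacing an active predictor by the others requires coefficients of diverging norm, and the value of the MFG-LASSO objective detects this.

The main result, Theorem~\ref{thm:main}, gives necessary and sufficient conditions for norm consistency of the MFG-LASSO and for the oracle property of its pruned version. With an explicit tuning rule both hold for every identifiable model. No moment of the predictors, smoothness of the coefficients, eigenvalue decay or bound on correlations is used. Some modification of the estimator is unavoidable for selection. Theorem~\ref{thm:moment} finds the exact moment requirement of the unpruned estimator, and Theorem~\ref{thm:penalty} finds the exact size that a correction of the penalty must have.

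Several ingredients are borrowed. Ordering the variables and searching the nested models goes back to \citet{ZL}, and \citet{PM} combine it with the LASSO. Sums of $\ell_0$ and norm penalties appear in \citet{LW} and \citet{HMR}. Passing from weak to strong convergence through convergence of the penalty is classical for Tikhonov regularization \citep{EHN}, and \citet{WLMC} study such regularization with an $\ell_0$ term. \citet{DP} showed that hypotheses can be discerned without being separated, provided that they are countable unions of closed sets.

Sections~\ref{sec:notation} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:est} describes the estimators and their tuning, and Section~\ref{sec:asym} states the results. Section~\ref{sec:app} applies them to perfectly correlated predictors, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminary and notation}\label{sec:notation}

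Let $\cH^1,\dots,\cH^p$ be nonzero separable real Hilbert spaces, and let $\cH$ be their orthogonal sum. For $b=(b^1,\dots,b^p)\in\cH$ put
\[
\supp(b)=\{j:b^j\ne0\},\qquad \|b\|_0=|\supp(b)|,\qquad \|b\|_1=\sum_j\|b^j\|.
\]
The elements supported in $S$ form the subspace $\cH^S$, and $b^S$ is the projection of $b$ on it.

Let $X$ be a random element of $\cH$, and let $E_n$ denote the average over $n$ independent observations. We write
\[
\G=E_n(X\otimes X),\qquad \en{v}^2=\ip{v}{\G v}=E_n\ip{X}{v}^2 .
\]
These exist without moment assumptions. If $E\|X\|^2<\infty$, we let $\Gamma=E(X\otimes X)$. Its blocks factor as $\Gamma_{ij}=\Gamma_{ii}^{1/2}C_{ij}\Gamma_{jj}^{1/2}$, where the correlation operators $C_{ij}$ of \citet{Baker} act between the closures of the ranges of the diagonal blocks.

For random elements $v_n$, the notation $v_n\rightharpoonup0$ means that $\ip{v_n}{x}=o_p(1)$ for every fixed $x$. When a minimizer is not unique, any measurable choice may be used. Except in Section~\ref{sec:many}, $p$ is fixed.

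\section{Model description}\label{sec:model}

We observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=\ip{X}{\beta}+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad E(\epsilon^2\mid X)\le\sigma^2
\end{equation}
for some $\beta\in\cH$ and $\sigma<\infty$. The active set is $J=\supp(\beta)$. We call the model, or $X$, \emph{identifiable} if $\ip{X}{v}=0$ almost surely only for $v=0$. With second moments this says that $\Gamma$ is injective.

The MFG-LASSO $\hat\beta$ minimizes
\begin{equation}\label{eq:L}
L(b)=\tfrac12E_n(Y-\ip{X}{b})^2+\lambda\|b\|_1,\qquad \lambda=\lambda_n>0,
\end{equation}
over $\cH$. A minimizer over $\cH^S$ is denoted by $\hat\beta_S$, so that $\hat\beta_J$ is the oracle estimator. As in \citet{MS}, an estimator $b_n$ has the \emph{oracle property} if $P\{\supp(b_n)=J\}\to1$ and $\|b_n-\beta\|=o_p(1)$.

Their main theorem gives this property for $\hat\beta$ when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. It takes centered predictors and independent errors, and assumes the following.
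\begin{enumerate}
\item[(A1)] $E\|X\|^4<\infty$ and $EY^4<\infty$.
\item[(A2)] For $j\in J$, $\beta^j=\Gamma_{jj}^{1/2}g^j$ with $g^j$ in the closure of the range of $\Gamma_{jj}$.
\item[(A3)] $C_{JJ}$ has a bounded inverse, and $\sup_{i\notin J}\|\Gamma_{ii}^{1/2}C_{iJ}C_{JJ}^{-1}\bar g\|<1$, where $\bar g=(g^j/\|\beta^j\|)_{j\in J}$.
\end{enumerate}
None of these is assumed below unless it is named.

\section{Estimation: pruning}\label{sec:est}

\subsection{Algorithm}

Fix any $h>0$. The \emph{pruned MFG-LASSO} $\tilde\beta$ is computed in two steps.

\smallskip
\textit{Step 1. (Ranking)} Compute $\hat\beta$ and order the predictors by decreasing $\|\hat\beta^j\|$. Let $S_k$ consist of the first $k$ of them, with $S_0=\emptyset$.

\textit{Step 2. (Pruning)} For $k=0,1,\dots$, compute $\hat\beta_{S_k}$. Stop at the first $k$ for which
\begin{equation}\label{eq:stop}
L(\hat\beta_{S_k})\le L(\hat\beta)+h\lambda,
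\end{equation}
and return $\tilde\beta=\hat\beta_{S_k}$.

\smallskip
Every fit is an MFG-LASSO problem with the same $\lambda$, so the algorithms of \citet{MS} apply. Besides the first fit, at most $\|\hat\beta\|_0$ nontrivial fits are needed.

\subsection{Different penalty terms}

One can also change the penalty. Let $\phi_n:[0,\infty)\to[0,\infty)$ be a deterministic function that is concave, nondecreasing and constant on $[1,\infty)$, with $\phi_n(0)=0$. Let $\check\beta$ be a global minimizer of
\begin{equation}\label{eq:F}
L(b)+\lambda\sum_j\phi_n(\|b^j\|).
\end{equation}
This covers the addition of a group $\ell_0$, capped $\ell_1$, SCAD or MCP term. A minimizer exists, because the objective is coercive and lower semicontinuous, and each $b^j$ may be restricted to the span of the observed values of $X^j$.

\subsection{Tuning parameter selection}

We allow $\lambda$ to depend on $X_1,\dots,X_n$. Let $\hat N(\lambda)=\tr\{\G(\G+\lambda I)^{-1}\}$ be the empirical effective dimension, familiar from ridge regression \citep{CD}. Three conditions will appear.
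\begin{enumerate}
\item[(T0)] $\|\lambda(\G+\lambda I)^{-1}x\|=o_p(1)$ for every $x\in\cH$.
\item[(T1)] $\tr\{\G(\G+\lambda I)^{-2}\}=o_p(n)$.
\item[(T2)] $\hat N(\lambda)=o_p(n\lambda)$.
\end{enumerate}
Clearly (T2) implies (T1). The first lemma interprets (T0).

\begin{lemma}\label{lem:ident}
\textup{(a)} If $X$ is identifiable, $\|v_n\|=O_p(1)$ and $\en{v_n}=o_p(1)$, then $v_n\rightharpoonup0$.

\textup{(b)} If $X$ is identifiable and $\lambda=o_p(1)$, then \textup{(T0)} holds. Conversely, \textup{(T0)} implies identifiability, and it implies $\lambda=o_p(1)$ when $E\|X\|^2<\infty$.
\end{lemma}

The second lemma shows that suitable tuning parameters always exist.

\begin{lemma}\label{lem:tune}
Each of the following choices satisfies $\lambda=o_p(1)$ and \textup{(T2)}.
\begin{enumerate}
\item[\textup{(a)}] For any distribution of $X$, the positive root of $\hat N(\lambda)+1=n\lambda^2$.
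\item[\textup{(b)}] If $E\|X\|^q<\infty$ for some $0<q\le2$, any deterministic $\lambda_n\to0$ with $\liminf n^{q/(q+2)}\lambda_n>0$.
\item[\textup{(c)}] If $E\|X\|^2<\infty$ and the $k$th eigenvalue of $\Gamma$ is $O(k^{-a})$ with $a>1$, any deterministic $\lambda_n\to0$ with $n^{a/(a+1)}\lambda_n\to\infty$.
\end{enumerate}
\end{lemma}

Part (b) with $q=2$ contains the whole range of \citet{MS}, and part (c) goes below $n^{-1/2}$.

\section{Asymptotic results}\label{sec:asym}

\subsection{The oracle property}

The next lemma takes the place of a lower bound on eigenvalues. It shows that a bounded coefficient that fits well cannot omit an active predictor.

\begin{lemma}\label{lem:bridge}
Let $b_n$ be random elements of $\cH$.

\textup{(a)} If \textup{(T0)} holds, $\|b_n\|=O_p(1)$ and $\en{b_n-\beta}^2=O_p(\lambda)$, then $b_n-\beta\rightharpoonup0$.

\textup{(b)} If $b_n^J-\beta\rightharpoonup0$, then $\|b_n^j\|\ge\|\beta^j\|-o_p(1)$ for $j\in J$. If also $\|b_n\|_1\le\|\beta\|_1+o_p(1)$, then $\|b_n-\beta\|_1=o_p(1)$. In this part $p$ may grow with $n$ while $\beta$ stays fixed.
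\end{lemma}

\begin{theorem}\label{thm:main}
Let $X$ have any distribution on $\cH$, and let $\lambda>0$ be a function of $X_1,\dots,X_n$.
\begin{enumerate}
\item The MFG-LASSO satisfies $\|\hat\beta-\beta\|=o_p(1)$ for every $\beta\in\cH$ and every error distribution in \eqref{eq:model} if and only if \textup{(T0)} and \textup{(T1)} hold.
\item The pruned MFG-LASSO has the oracle property for every $\beta\in\cH$ and every error distribution in \eqref{eq:model} if and only if \textup{(T0)} and \textup{(T2)} hold. In that case
\[
P(\tilde\beta=\hat\beta_J)\to1\qquad\text{and}\qquad L(\tilde\beta)-\min L=o_p(\lambda).
\]
\item With $\lambda$ from Lemma~\ref{lem:tune}\textup{(a)}, both properties hold whenever $X$ is identifiable. If $X$ is not identifiable, no procedure is consistent for all $\beta$, either in selection or in norm.
\end{enumerate}
\end{theorem}

Thus the estimation statement of \citet{MS} holds for their estimator without (A1)--(A3). Their selection statement holds without (A1)--(A3) for a computable $o_p(\lambda)$-minimizer of their objective.

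For identifiable $X$, both properties persist when $\lambda$ also depends on the responses. It suffices that $\lambda=o_p(1)$ and $\lambda\ge\underline\lambda$, where $\underline\lambda$ depends only on the predictors and satisfies (T2). This is checked at the end of the proof.

\subsection{How much modification is needed}

Without pruning, even (A2) and (A3) do not remove the need for moments.

\begin{theorem}\label{thm:moment}
Let $2\le q\le4$, and let $\lambda_n\to0$ be deterministic with $\sqrt n\lambda_n\to\infty$. The MFG-LASSO has the oracle property in every model satisfying \textup{(A2)}, \textup{(A3)} and $E\|X\|^q<\infty$ if and only if
\[
\liminf_{n\to\infty} n^{1-2/q}\lambda_n>0 .
\]
\end{theorem}

The case $q=4$ contains the theorem of \citet{MS}, with two error moments in place of four. Any $q>2$ suffices in a narrower range of $\lambda_n$. For $q=2$ no such sequence works, whereas every one of them works after pruning when $X$ is identifiable.

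A common way to avoid irrepresentable conditions is to use a test, a threshold or an information criterion that controls false selection uniformly over bounded coefficients. No such procedure can match Theorem~\ref{thm:main}. To state this, take $\cH^1=\ell^2$ with basis $(e_l)$ and $\cH^2=\mathbb R$. Let $\mathcal G_M$ be the class of identifiable models with centered Gaussian $X$, $E\|X\|^2\le2$, independent standard normal errors, $J=\{1\}$ and $\|\beta\|\le M$.

\begin{proposition}\label{prop:uniform}
Let $A_n$ be events determined by the sample, for example the event that predictor $2$ is selected. Suppose that $\liminf_n\sup_{\mathcal G_M}P(A_n)=0$ for every $M$. Then there is an identifiable Gaussian model with $\beta=(2e_1,2)$ in which $\liminf_nP(A_n)=0$.
\end{proposition}

A correction of the penalty can therefore be too strong as well as too weak. Both limits can be located exactly.

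\begin{theorem}\label{thm:penalty}
Let $\lambda_n\to0$ be deterministic with $\sqrt n\lambda_n\to\infty$. The minimizer $\check\beta$ of \eqref{eq:F} has the oracle property in every identifiable model with $E\|X\|^2<\infty$ if and only if
\[
\liminf_{n\to\infty}\phi_n(\sqrt{\lambda_n})>0\qquad\text{and}\qquad\limsup_{n\to\infty}\phi_n(1)<\infty .
\]
If either condition fails, the oracle property fails in a Gaussian model with $p=2$.
\end{theorem}

So the price of an additional predictor must be of exact order $\lambda_n$, as in \eqref{eq:stop}. An added SCAD or MCP term with fixed shape parameter works precisely when its threshold is of exact order $\sqrt{\lambda_n}$. No fixed continuous $\phi$ works.

\subsection{Many predictors}\label{sec:many}

We first give a finite-sample result for arbitrary $p$ and arbitrary fixed $X_1,\dots,X_n$. Put $\pi(b)=\|b\|_1+\|b\|_0$ and $M=\pi(\beta)+1$. The competitors of $\beta$, and their distance from it, are
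\[
\mathcal B=\{b:\supp(b)\ne J,\ \pi(b)\le\pi(\beta)+\tfrac12\},\qquad \omega_n=\inf_{b\in\mathcal B}\en{b-\beta}.
\]
Let $N^*=\max_j\tr\{\G_{jj}(\G_{jj}+\lambda I)^{-1}\}$.

\begin{theorem}\label{thm:finite}
Let $\beta\ne0$ and $0<\alpha<1$. Let the errors be independent with $Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$, and take $\phi_n(t)=1\{t>0\}$ in \eqref{eq:F}.
\begin{enumerate}
\item We have $P\{\supp(\check\beta)=J\}\ge1-\alpha$ whenever
\[
\frac{108\,\sigma^2M^2\{N^*+\log(2p/\alpha)\}}{n}\le\lambda\le\frac{\omega_n^2}{4M}.
\]
\item With $N(0,\sigma^2)$ errors, every selector $\hat J$ satisfies
\[
\sup_{b\in\mathcal B}P_b(\hat J=J)\ge P_\beta(\hat J=J)-\frac{\sqrt n\,\omega_n}{2\sigma}.
\]
\item If $p$ is fixed and the $X_i$ are drawn from an identifiable distribution, then $\liminf\omega_n>0$ almost surely.
\end{enumerate}
\end{theorem}

For each design and each $\beta$, the sufficient and the necessary size of $n\omega_n^2/\sigma^2$ thus differ by a factor of order $M^3\{N^*+\log(2p/\alpha)\}$. We do not claim that this factor is sharp.

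The estimator in Theorem~\ref{thm:finite} requires a search over subsets. Pruning avoids the search under a null space condition. Let $X^1,X^2,\dots$ be a sequence of predictors, let $\beta$ be fixed with finite support $J$, and use the first $p_n$ predictors, which include those in $J$. The condition is as follows.
\begin{enumerate}
\item[(N)] If finitely supported $b_m$ satisfy $\limsup\|b_m\|_1\le\|\beta\|_1$ and $E\ip{X}{b_m-\beta}^2\to0$, then $\|b_m^{J^c}\|_1\to0$.
\end{enumerate}

\begin{theorem}\label{thm:high}
Let the predictors be centered with $\sup_jE\exp(\|X^j\|^2/\nu^2)\le2$ for some $\nu$, let $\epsilon$ be independent of them, and let $X^J$ be identifiable. Suppose that \textup{(N)} holds and that $\lambda_n\to0$ is deterministic with $n\lambda_n^2/\log(2p_n)\to\infty$. Then $\|\hat\beta-\beta\|_1=o_p(1)$, and $\tilde\beta$ has the oracle property.

Condition \textup{(N)} follows from \textup{(A2)} and \textup{(A3)}. It also follows, for any $\beta$, if $E\ip{X}{v}^2\ge c\sum_jE\ip{X^j}{v^j}^2$ for some $c>0$ and all finitely supported $v$.
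\end{theorem}

Such $\lambda_n$ exist whenever $\log p_n=o(n)$.

\section{Application to perfectly correlated predictors}\label{sec:app}

\textit{Windows of a smooth process.} Let $U$ be a centered Gaussian process with covariance $e^{-(s-t)^2}$. Let $X^j$ be its restriction to $T_j$, where the $T_j$ are disjoint bounded intervals and $\cH^j=L^2(T_j)$. The spectral density is positive everywhere, so $X$ is identifiable. Suppose that a variable $\xi$ in the closed linear span of $U$ is orthogonal to all linear functionals of one window. Then the analytic function $t\mapsto E\{\xi U(t)\}$ vanishes on an interval, so $\xi=0$. Hence the infimum of the prediction risk is the same for every nonempty set of windows. By Theorem~\ref{thm:main}, $\tilde\beta$ still finds exactly the windows on which $\beta$ is nonzero, for every square-integrable $\beta$.

\textit{A curve and one of its values.} Let $X^1=B$ be Brownian motion in $L^2[0,1]$, and let $X^2=B(1/2)$. Then
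\[
\ip{X}{v}=\int_0^1\Big(\int_t^1v^1(s)\,ds+v^2\,1\{t\le1/2\}\Big)\,dB(t).
\]
If this vanishes, continuity of the inner integral forces $v^2=0$, and then $v^1=0$. The model is therefore identifiable, although $X^2$ is a limit of linear functionals of $X^1$. \citet{KPS} detect such points of impact through the local roughness of the process. When the candidate points are given, Theorem~\ref{thm:main} needs only identifiability.

\section{Conclusion}\label{sec:concl}

With finitely many functional predictors, consistent selection for all coefficients is possible exactly when the model is identifiable, and the pruned MFG-LASSO achieves it. Assumptions (A1)--(A3) are not needed for estimation. Their role is to make the exact minimizer sparse.

The asymptotic results are pointwise. Theorem~\ref{thm:finite} shows that the necessary sample size can be very large when a competitor nearly reproduces the signal. We have assumed a correctly specified linear model and fully observed functions. We have also not sought the best dependence on a growing number of active predictors, a regime that \citet{GLH} and \citet{WLZ} treat under their stronger assumptions.

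\begin{thebibliography}{99}\small
\bibitem[Bach(2008)]{Bach} F. Bach. Consistency of the group Lasso and multiple kernel learning. \emph{J. Mach. Learn. Res.}, 9:1179--1225, 2008.
\bibitem[Baker(1973)]{Baker} C. Baker. Joint measures and cross-covariance operators. \emph{Trans. Amer. Math. Soc.}, 186:273--289, 1973.
\bibitem[Caponnetto and De Vito(2007)]{CD} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7:331--368, 2007.
\bibitem[de Acosta(1981)]{dA} A. de Acosta. Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. \emph{Ann. Probab.}, 9:157--161, 1981.
\bibitem[Dembo and Peres(1994)]{DP} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 22:106--117, 1994.
\bibitem[Engl et al.(1996)]{EHN} H. Engl, M. Hanke and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
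\bibitem[Fan and Li(2001)]{FL} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96:1348--1360, 2001.
\bibitem[Fan et al.(2015)]{FJR} Y. Fan, G. James and P. Radchenko. Functional additive regression. \emph{Ann. Statist.}, 43:2296--2325, 2015.
\bibitem[Guo et al.(2023)]{GLH} X. Guo, Y. Li and T. Hsing. Variable selection and minimax prediction in high-dimensional functional linear models. arXiv:2310.14419, 2023.
\bibitem[Hazimeh et al.(2023)]{HMR} H. Hazimeh, R. Mazumder and P. Radchenko. Grouped variable selection with discrete optimization: computational and statistical perspectives. \emph{Ann. Statist.}, 51:1--32, 2023.
\bibitem[Hsing and Eubank(2015)]{HE} T. Hsing and R. Eubank. \emph{Theoretical Foundations of Functional Data Analysis}. Wiley, 2015.
\bibitem[Hsu et al.(2012)]{HKZ} D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52), 2012.
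\bibitem[Kneip et al.(2016)]{KPS} A. Kneip, D. Po{\ss} and P. Sarda. Functional linear regression with points of impact. \emph{Ann. Statist.}, 44:1--30, 2016.
\bibitem[Ledoux and Talagrand(1991)]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lian(2013)]{Lian} H. Lian. Shrinkage estimation and selection for multiple functional regression. \emph{Statist. Sinica}, 23:51--74, 2013.
\bibitem[Liu and Wu(2007)]{LW} Y. Liu and Y. Wu. Variable selection via a combination of the $L_0$ and $L_1$ penalties. \emph{J. Comput. Graph. Statist.}, 16:782--798, 2007.
\bibitem[Mahzarnia and Song(2021)]{MS} A. Mahzarnia and J. Song. Multivariate functional group sparse regression: functional predictor selection. arXiv:2107.02146, 2021.
\bibitem[Pinelis and Sakhanenko(1986)]{PS} I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30:143--148, 1986.
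\bibitem[Pokarowski and Mielniczuk(2015)]{PM} P. Pokarowski and J. Mielniczuk. Combined $\ell_1$ and greedy $\ell_0$ penalized least squares for linear model selection. \emph{J. Mach. Learn. Res.}, 16:961--992, 2015.
\bibitem[Ramsay and Silverman(2005)]{RS} J. Ramsay and B. Silverman. \emph{Functional Data Analysis}. Springer, second edition, 2005.
\bibitem[Roche(2019)]{Roche} A. Roche. Lasso in infinite dimension: application to variable selection in functional multivariate linear regression. arXiv:1903.12414, 2019.
\bibitem[Suzuki et al.(2011)]{STS} T. Suzuki, R. Tomioka and M. Sugiyama. Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization. arXiv:1103.5201, 2011.
\bibitem[Tibshirani(1996)]{Tib} R. Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B}, 58:267--288, 1996.
\bibitem[van der Vaart(1998)]{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
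\bibitem[Wang et al.(2013)]{WLMC} W. Wang, S. Lu, H. Mao and J. Cheng. Multi-parameter Tikhonov regularization with the $\ell^0$ sparsity constraint. \emph{Inverse Problems}, 29:065018, 2013.
\bibitem[Wu et al.(2026)]{WLZ} J. Wu, S. Luo and J.-T. Zhang. High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction. arXiv:2612.26656, 2026.
\bibitem[Yuan and Lin(2006)]{YL} M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B}, 68:49--67, 2006.
\bibitem[Zhang(2010)]{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38:894--942, 2010.
\bibitem[Zhao and Yu(2006)]{ZY} P. Zhao and B. Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.}, 7:2541--2563, 2006.
\bibitem[Zheng and Loh(1995)]{ZL} X. Zheng and W.-Y. Loh. Consistent variable selection in linear models. \emph{J. Amer. Statist. Assoc.}, 90:151--156, 1995.
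\bibitem[Zou(2006)]{Zou} H. Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 101:1418--1429, 2006.
\end{thebibliography}

\appendix
\section*{Appendix}

Put $W=E_n(\epsilon X)$, $Q=\lambda(\G+\lambda I)^{-1}$ and $u=(\G+\lambda I)^{-1}W$. With $v=b-\beta$,
\begin{equation}\label{eq:expand}
L(b)-L(\beta)=\tfrac12\en{v}^2-\ip{W}{v}+\lambda(\|b\|_1-\|\beta\|_1).
\end{equation}
The point $b$ minimizes $L$ if and only if
\begin{equation}\label{eq:kkt}
W-\G v=\lambda z,\qquad \|z^j\|\le1\ \text{for all }j,\qquad z^j=b^j/\|b^j\|\ \text{if }b^j\ne0 .
\end{equation}
Here $W-\G v=E_n(rX)$, where $r=Y-\ip{X}{b}$ is the residual.

Let $Z_S:\cH^S\to\mathbb R^n$ map $b$ to $(\ip{X_l}{b}/\sqrt n)_{l\le n}$, let $K_j=Z_jZ_j^*/\lambda$, and let $\boldsymbol\epsilon$ be the vector of errors. Then $W^S=Z_S^*\boldsymbol\epsilon/\sqrt n$. For positive numbers $t_j$, the Woodbury identity gives
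\begin{equation}\label{eq:wood}
Z_S\{\G_{SS}+\lambda\diag(t_j^{-1}I)\}^{-1}Z_S^*=I-\Big(I+\sum_{j\in S}t_jK_j\Big)^{-1}.
\end{equation}

\pf{Lemma~\ref{lem:ident}}
(a) Let $\psi(t)=\min(|t|,1)$, and let $B$ be a closed ball of $\cH$ about the origin. In the weak topology $B$ is a compact metric space, and $v\mapsto\psi(\ip{X}{v})$ is continuous and bounded by one. For such a family the strong law of large numbers holds uniformly \citep[Example 19.8]{vdV}:
\[
\sup_{v\in B}\big|E_n\psi(\ip{X}{v})-E\psi(\ip{X}{v})\big|\to0\quad\text{almost surely.}
\]
The function $v\mapsto E\psi(\ip{X}{v})$ is weakly continuous on $B$ by dominated convergence. It is positive for $v\ne0$ by identifiability. So it is bounded away from zero on the compact set $\{v\in B:|\ip{v}{x}|\ge\delta\}$, for any $x$ and $\delta>0$. Since $E_n\psi(\ip{X}{v})\le\en{v}$,
\begin{equation}\label{eq:sep}
\liminf_n\ \inf\{\en{v}:v\in B,\ |\ip{v}{x}|\ge\delta\}>0\quad\text{almost surely.}
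\end{equation}
As $B$ is arbitrary, (a) follows.

(b) The vector $y=Qx$ satisfies $\|y\|\le\|x\|$ and $\en{y}^2\le\lambda\|x\|^2$. By (a), $\|y\|^2\le\ip{y}{x}=o_p(1)$. Conversely, if $\ip{X}{x}=0$ almost surely then $Qx=x$, so (T0) forces $x=0$. Finally, $\|Qx\|\ge\lambda\|x\|/(\|\G\|+\lambda)$, and $\|\G\|=O_p(1)$ when $E\|X\|^2<\infty$. \eop

\pf{Lemma~\ref{lem:tune}}
The function $f(t)=t/(t+\lambda)$ is concave. Hence $\tr f(A)\le\sum_kf(\ip{e_k}{Ae_k})$ for a positive operator $A$ of finite rank and any orthonormal basis. Apply this to the Gram matrix $(\ip{X_k}{X_l}/n)$, which has the same nonzero eigenvalues as $\G$. For deterministic $\lambda$ we get
\begin{equation}\label{eq:Nbound}
E\hat N(\lambda)/n\le E\min\{1,\|X\|^2/(n\lambda)\}.
\end{equation}
If $E\|X\|^2<\infty$, we may instead use an eigenbasis of $\Gamma$, with eigenvalues $\mu_k$. Jensen's inequality then gives
\begin{equation}\label{eq:Nbound2}
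E\hat N(\lambda)\le\sum_k\mu_k/(\mu_k+\lambda).
\end{equation}

(a) The root is unique because $\hat N$ is nonincreasing. By \eqref{eq:Nbound}, $\hat N(t)=o_p(n)$ for each fixed $t>0$, so $P(\lambda\ge t)\to0$. Also $\hat N(\lambda)/(n\lambda)\le\lambda$.

(b) For $q<2$, dominated convergence shows that the right side of \eqref{eq:Nbound} is $o\{(n\lambda)^{-q/2}\}=o(\lambda)$. For $q=2$, it shows that the right side of \eqref{eq:Nbound2} is $o(1/\lambda)=o(n\lambda)$.

(c) The right side of \eqref{eq:Nbound2} is $O(\lambda^{-1/a})=o(n\lambda)$. \eop

\pf{Lemma~\ref{lem:bridge}}
Part (a) follows from the Cauchy--Schwarz inequality in the form
\[
\ip{v}{x}^2\le(\en{v}^2/\lambda+\|v\|^2)\,\ip{x}{Qx}.
\]
For (b), $\|b_n^j\|\ge\ip{b_n^j}{\beta^j}/\|\beta^j\|=\|\beta^j\|+o_p(1)$ when $j\in J$. The bound on $\|b_n\|_1$ then forces $\|b_n^{J^c}\|_1=o_p(1)$ and $\|b_n^j\|=\|\beta^j\|+o_p(1)$ for $j\in J$. Therefore
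\[
\|b_n^j-\beta^j\|^2=\|b_n^j\|^2-\|\beta^j\|^2-2\ip{b_n^j-\beta^j}{\beta^j}=o_p(1),\qquad j\in J .
\]
\eop

\pf{Theorem~\ref{thm:main}}
Let $E_X$ denote expectation given $X_1,\dots,X_n$. By \eqref{eq:model},
\begin{equation}\label{eq:cond}
E_X\|u\|^2\le\frac{\sigma^2}{n}\tr\{\G(\G+\lambda I)^{-2}\},\qquad E_X\ip{W}{u}\le\frac{\sigma^2}{n}\hat N(\lambda).
\end{equation}
For independent $N(0,\sigma^2)$ errors these are equalities. In that case $\|u\|^2$ and $\ip{W}{u}$ are nonnegative Gaussian quadratic forms, whose second moments are at most three times their squared means. By the Paley--Zygmund inequality, each is at least half of its conditional mean with conditional probability at least $1/12$. Thus (T1) implies $\|u\|=o_p(1)$, (T2) implies $\ip{W}{u}=o_p(\lambda)$, and both implications can be reversed for Gaussian errors.

\smallskip
\emph{Sufficiency in part 1.} The gradient of the least squares term at $\beta+u$ is $\G u-W=-\lambda u$. Put $y=\hat\beta-\beta-u$. The inequality $L(\hat\beta)\le L(\beta+u)$ becomes
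\[
\frac{\en{y}^2}{2\lambda}+\|\hat\beta\|_1\le\|\beta+u\|_1+\ip{u}{y}\le\|\beta+u\|_1+\|u\|\big(\|\hat\beta\|_1+\|\beta+u\|_1\big).
\]
Since $\|u\|=o_p(1)$, it follows that $\|\hat\beta\|_1\le\|\beta\|_1+o_p(1)$ and $\en{y}^2=O_p(\lambda)$. Lemma~\ref{lem:bridge}(a), applied to $\hat\beta-u$, gives $y\rightharpoonup0$. Hence $\hat\beta-\beta\rightharpoonup0$, and Lemma~\ref{lem:bridge}(b) gives $\|\hat\beta-\beta\|_1=o_p(1)$.

\smallskip
\emph{Necessity in part 1.} Take independent standard normal errors and any $\beta$ with $\|\beta^j\|=1$ for all $j$. Consistency implies that $z$ in \eqref{eq:kkt} tends to $\beta$ in probability. Multiplying \eqref{eq:kkt} by $(\G+\lambda I)^{-1}$ gives
\[
u=(I-Q)(\hat\beta-\beta)+Qz=Q\beta+o_p(1).
\]
Neither $u$ nor $Q$ depends on $\beta$. The same argument for $-\beta$ therefore gives $u=-Q\beta+o_p(1)$. So $\|u\|=o_p(1)$, which yields (T1), and $\|Q\beta\|=o_p(1)$. The vectors whose components all have norm one span $\cH$, as one sees by changing the sign of one component. This yields (T0).

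\smallskip
\emph{Sufficiency in part 2.} Let $\theta=\ip{W}{u}/\lambda=o_p(1)$ and $\delta_n=\theta+\sqrt\theta$. For all $v$,
\[
|\ip{W}{v}|\le\sqrt{\theta\lambda}\,\big(\en{v}+\sqrt\lambda\|v\|\big)\le\tfrac14\en{v}^2+\lambda\delta_n(1+\|v\|_1).
\]
By \eqref{eq:expand}, simultaneously for all $b\in\cH$,
\begin{equation}\label{eq:key}
\frac{L(b)-L(\beta)}{\lambda}\ge\frac{\en{b-\beta}^2}{4\lambda}+\|b\|_1-\|\beta\|_1-\delta_n(1+\|b-\beta\|_1).
\end{equation}

Part 1 gives $\|\hat\beta-\beta\|_1=o_p(1)$. Hence $S_{|J|}=J$ with probability tending to one. Moreover, \eqref{eq:key} at $b=\hat\beta$ shows that
\begin{equation}\label{eq:gap}
L(\hat\beta_J)\le L(\beta)\le L(\hat\beta)+o_p(\lambda).
\end{equation}
With probability tending to one, the algorithm therefore stops at some $k\le|J|$, and $\tilde\beta\in\cH^J$.

On the other hand, $L(\tilde\beta)\le L(\hat\beta)+h\lambda\le L(\beta)+h\lambda$. By \eqref{eq:key}, $\|\tilde\beta\|_1=O_p(1)$ and $\en{\tilde\beta-\beta}^2=O_p(\lambda)$. Lemma~\ref{lem:bridge} gives $\tilde\beta-\beta\rightharpoonup0$ and $\|\tilde\beta^j\|\ge\|\beta^j\|-o_p(1)$ for $j\in J$. So with probability tending to one we have $\supp(\tilde\beta)=J$, $k=|J|$ and $\tilde\beta=\hat\beta_J$. On this event $L(\tilde\beta)\le L(\beta)$, and \eqref{eq:key} gives $\|\tilde\beta\|_1\le\|\beta\|_1+o_p(1)$. Norm consistency follows from Lemma~\ref{lem:bridge}(b), and the bound on $L(\tilde\beta)-\min L$ is \eqref{eq:gap}.

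\smallskip
\emph{Necessity in part 2.} If $\tilde\beta$ has full support, then it minimizes $L$ over $\cH$. The necessity argument of part 1 used only coefficients of full support. It therefore applies, and gives (T0) and $\|u\|=o_p(1)$, where $u$ and $W$ are formed from standard normal errors.

Now take $\beta=0$ and multiply these errors by $\sigma>0$. With probability tending to one $\tilde\beta=0$, so $L(0)\le L(\sigma u)+h\lambda$ by \eqref{eq:stop}. Since $\en{u}^2\le\ip{W}{u}$, equation \eqref{eq:expand} gives
\[
L(0)-L(\sigma u)\ge\tfrac12\sigma^2\ip{W}{u}-\lambda\sigma\|u\|_1 .
\]
Thus $\ip{W}{u}/\lambda\le2h/\sigma^2+o_p(1)$. As $\sigma$ is arbitrary, $\ip{W}{u}=o_p(\lambda)$, and (T2) follows.

\smallskip
\emph{Part 3.} The first statement follows from Lemmas~\ref{lem:ident}(b) and~\ref{lem:tune}(a). If $\ip{X}{v}=0$ almost surely for some $v\ne0$, then the coefficients $0$ and $v$ have different supports and give the same distribution of the data.

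\smallskip
Finally, consider a $\lambda\ge\underline\lambda$ that depends on the responses. The sufficiency proofs use the errors only through $\|u\|^2\le\theta=o_p(1)$. The quantity $\theta$ is nonincreasing in $\lambda$, and the proof of Lemma~\ref{lem:ident}(b) allows any random $\lambda=o_p(1)$. This proves the remark after the theorem. \eop

The counterexamples for Theorems~\ref{thm:moment} and~\ref{thm:penalty} share one calculation.

\begin{lemma}\label{lem:two}
Let $X^1=\sum_l\eta_le_l\in\ell^2$, where the $\eta_l$ are centered and uncorrelated with variances $\mu_l>0$. Let $X^2$ be real with $E(X^2\eta_l)=c_l\sqrt{\mu_l}$ and $0\le c_l\le2^{-l}$. Suppose that $E\|X\|^4\le\kappa$ and $E\eta_l^4\le\kappa\mu_l^2$ for all $l$. Let $\beta=(\sum_l\beta_le_l,0)$ with $\beta_l\ge0$, and let the errors be independent standard normal.

Then there is a random variable $\Xi\ge0$ with $E\Xi\le8\sqrt{\kappa/n}$ for which the following holds. If $b=(b^1,0)$ satisfies $\|b-\beta\|\le3$, and its residual $r$ satisfies $E_n(rX^1)=\tau b^1$ for some $\tau>0$, then
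\[
E_n(rX^2)\ge c_k\beta_k\sqrt{\mu_k}\,\frac{\tau}{\mu_k+\tau}-\Xi\qquad\text{for every }k .
\]
\end{lemma}

\pf{Lemma~\ref{lem:two}}
Put $v=b^1-\beta^1$, $T_0=X^2$ and $T_l=\eta_l/\sqrt{\mu_l}$ for $l\ge1$. Let
\[
\Xi_l=|E_n(T_l\epsilon)|+3\|(E_n-E)(T_lX^1)\|.
\]
Since $\kappa\ge1$, we have $E\Xi_l\le4\sqrt{\kappa/n}$. Also $|E_n(rT_l)+\ip{E(T_lX^1)}{v}|\le\Xi_l$. For $l\ge1$ this reads $|\tau(\beta_l+v_l)/\sqrt{\mu_l}+\sqrt{\mu_l}v_l|\le\Xi_l$, whence
\[
-\sqrt{\mu_l}\,v_l\ge\beta_l\sqrt{\mu_l}\,\frac{\tau}{\mu_l+\tau}-\Xi_l .
\]
For $l=0$ it gives $E_n(rX^2)\ge-\sum_{l\ge1}c_l\sqrt{\mu_l}v_l-\Xi_0$. Combine the two bounds, take $\Xi=\sum_{l\ge0}2^{-l}\Xi_l$, and drop the nonnegative terms with $l\ne k$. \eop

\pf{Theorem~\ref{thm:moment}}
\emph{Sufficiency.} As in \citet{Bach} and \citet{MS}, we show that the oracle estimator satisfies \eqref{eq:kkt}. The hypothesis forces $q>2$, and we claim that it gives $\|\G-\Gamma\|=o_p(\lambda)$. For $q=4$ this is Chebyshev's inequality. For $q<4$ we use the Marcinkiewicz--Zygmund law in Hilbert space \citep{dA}. It states that $n^{-1/s}\sum_{l\le n}V_l\to0$ almost surely for independent, identically distributed, centered $V_l$ with $E\|V_l\|^s<\infty$ and $1\le s<2$. Take $s=q/2$ and $V_l=X_l\otimes X_l-\Gamma$, with the Hilbert--Schmidt norm.

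Since $\|W\|=o_p(\lambda)$, the case $J=\emptyset$ is immediate. Otherwise, for $j\in J$, replace $\cH^j$ by the closure of the range of $\Gamma_{jj}$. This subspace contains $X^j$, $\beta^j$ and the $j$th component of every minimizer. Let $\Gamma_0=\diag(\Gamma_{jj})_{j\in J}$. By (A3), $\Gamma_{JJ}\succeq c\Gamma_0$ for some $c>0$, so $X^J$ is identifiable. By Theorem~\ref{thm:main} and Lemma~\ref{lem:tune}(b), any choice $b$ of $\hat\beta_J$ is consistent.

Let $r$ be the residual of $b$. It suffices to show that $\max_{i\notin J}\|E_n(rX^i)\|<\lambda$ with probability tending to one. Indeed, $b$ then minimizes $L$. All minimizers have the same residuals, so by \eqref{eq:kkt} they all lie in $\cH^J$, and $\hat\beta$ is itself a choice of $\hat\beta_J$.

Put $D=\diag(\|b^j\|^{-1}I)_{j\in J}$ and $R=(\G_{JJ}+\lambda D)^{-1}$. The optimality condition on $\cH^J$ gives $b-\beta=R(W^J-\lambda D\beta)$. Hence
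\begin{equation}\label{eq:dual}
E_n(rX^i)=(W^i-\G_{iJ}RW^J)+\lambda\G_{iJ}RD\beta .
\end{equation}

By \eqref{eq:wood}, the first term is the value at $t_j=\log\|b^j\|$ of
\[
F(t)=n^{-1/2}Z_i^*G_t\boldsymbol\epsilon,\qquad G_t=\Big(I+\sum_{j\in J}e^{t_j}K_j\Big)^{-1}.
\]
This point lies in a fixed box with probability tending to one. For $S\subseteq J$, let $\partial_S$ differentiate once in each coordinate in $S$. Then $\partial_SG_t$ is a signed sum of $|S|!$ products of $G_t^{1/2}$ and the matrices $G_t^{1/2}e^{t_j}K_jG_t^{1/2}$, all of which are contractions. Thus $E\|\partial_SF(t)\|^2\le(p!)^2\sigma^2E\|X^i\|^2/n$. The fundamental theorem of calculus in each coordinate gives $\sup\|F\|\le C\sum_S\int\|\partial_SF\|$ on the box. The first term in \eqref{eq:dual} is therefore $O_p(n^{-1/2})=o_p(\lambda)$.

For the second term, fix $a\in\cH^J$ and put $e=\bar g-C_{JJ}\Gamma_0^{1/2}a$. By (A2), $D\beta=\Gamma_0^{1/2}\{\bar g+o_p(1)\}$. Hence
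\[
RD\beta-a=R\big[\Gamma_0^{1/2}\{e+o_p(1)\}+(\Gamma_{JJ}-\G_{JJ})a-\lambda Da\big].
\]
We have $\en{Ry}\le\|R^{1/2}y\|$ for all $y$. Since $\|\G-\Gamma\|=o_p(\lambda)$, we also have $R\preceq C(\Gamma_0+\lambda I)^{-1}$ with probability tending to one. So $\en{RD\beta-a}\le C\|e\|+o_p(1)$, with $C$ independent of $a$. Using $\|\G_{iJ}y\|\le(E_n\|X^i\|^2)^{1/2}\en{y}$, we obtain
\[
\|\G_{iJ}RD\beta-\Gamma_{ii}^{1/2}C_{iJ}\Gamma_0^{1/2}a\|\le C\|e\|+o_p(1).
\]
The range of $\Gamma_0^{1/2}$ is dense, so we may let $\Gamma_0^{1/2}a\to C_{JJ}^{-1}\bar g$, and then $e\to0$. Thus $\G_{iJ}RD\beta$ converges in probability to the vector in (A3), whose norm is less than one.

\smallskip
\emph{Necessity.} Suppose that $\liminf n^{1-2/q}\lambda_n=0$. We shall choose $n_1<n_2<\cdots$ with $\ell_k:=\lambda_{n_k}\le2^{-k}$. Let $\zeta_0,\zeta_1,\dots$ and $\epsilon$ be standard normal. Let $\xi_k$ be symmetric on $\{-1,0,1\}$ with $P(\xi_k\ne0)=2^{-k}/n_k$, and let all these variables be independent. Define
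\[
\eta_k=\sqrt{\ell_k}\,\zeta_k+n_k^{1/q}\xi_k,\qquad m_k=E\eta_k^2=\ell_k+2^{-k}n_k^{2/q-1}\le1,\qquad \beta_k=2^{-k}\sqrt{m_k}.
\]
Let $X^1=\sum_k\eta_ke_k$, $X^2=\zeta_0+\beta_1\sum_{k\ge1}2^{-k}\zeta_k$ and $\beta=(\sum_k\beta_ke_k,0)$, so that $\|\beta\|<1$. The $L^q$ norm of $n_k^{1/q}\xi_k$ is $2^{-k/q}$, so $E\|X\|^q<\infty$. Condition (A2) holds with $g^1=\sum_k2^{-k}e_k$. The quantity in (A3) is
\[
\frac{\beta_1}{\|\beta\|}\sum_k4^{-k}\sqrt{\ell_k/m_k}\le\frac13 .
\]

Let $A_k$ be the event that $\xi_l=0$ for all $l\ge k$ in each of the first $n_k$ observations. Then $P(A_k)\ge1-2^{1-k}$. Given $A_k$, these observations are an independent sample from a model as in Lemma~\ref{lem:two}, with $\mu_k=\ell_k$ and $c_k=\beta_12^{-k}$. Its constant $\kappa=\kappa_k$ can be taken to depend only on $n_1,\dots,n_{k-1}$. By the assumptions on $\lambda_n$, we can therefore choose $n_k$ inductively so that also
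\[
\sqrt{\kappa_k/n_k}\le\ell_k/k\qquad\text{and}\qquad m_k\ge64^k\ell_k .
\]

Take $n=n_k$ and condition on $A_k$. Then $\Xi+\|W\|=o_p(\ell_k)$. When $\|W\|\le\ell_k/3$, equation \eqref{eq:expand} gives $\|\hat\beta\|_1\le2\|\beta\|\le2$. If $\supp(\hat\beta)=\{1\}$, Lemma~\ref{lem:two} then applies with $\tau=\ell_k/\|\hat\beta\|\ge\ell_k/2$. It yields
\[
E_n(rX^2)\ge\tfrac13\beta_14^{-k}\sqrt{m_k\ell_k}-\Xi\ge\{\tfrac13\beta_12^k-o_p(1)\}\,\ell_k .
\]
For large $k$ this contradicts \eqref{eq:kkt}. Hence $P\{\supp(\hat\beta)=J\}\to0$ along $n_k$. \eop

\pf{Proposition~\ref{prop:uniform}}
Choose $1=n_0<n_1<\cdots$ with $\sup_{\mathcal G_{4k}}P(A_{n_k})\le1/k$ for $k\ge1$. Put $\mu_l=2^{-l}/n_{l-1}$, and let
\[
X^1=\sum_{l\ge1}\sqrt{\mu_l}\,\zeta_le_l,\qquad X^2=\sum_{l\ge1}\sqrt{\mu_l}\,\zeta_l ,
\]
where the $\zeta_l$ and the errors are independent standard normal. Then $E\|X\|^2\le2$. If $\ip{X}{v}=0$ almost surely, every coordinate of $v^1\in\ell^2$ equals $-v^2$, so $v=0$. Thus $X$ is identifiable.

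The coefficient $b_k=(2e_1+2\sum_{l\le k}e_l,0)$ gives a model in $\mathcal G_{4k}$, and
\[
E\ip{X}{\beta-b_k}^2=4\sum_{l>k}\mu_l\le2^{2-k}/n_k .
\]
For samples of size $n_k$, the Kullback--Leibler divergence between the two models is at most $2^{1-k}$. By Pinsker's inequality, $P_\beta(A_{n_k})\le1/k+2^{-k/2}$. \eop

\pf{Theorem~\ref{thm:penalty}}
\emph{Sufficiency.} Conditions (T0) and (T2) hold, so \eqref{eq:key} is available. Write $b=\check\beta$ and $v=b-\beta$. Comparing \eqref{eq:F} at $b$ and at $\beta$ gives
\[
\frac{\en{v}^2}{4\lambda}+\|b\|_1+\sum_j\phi_n(\|b^j\|)\le\|\beta\|_1+\sum_{j\in J}\phi_n(\|\beta^j\|)+\delta_n(1+\|v\|_1).
\]
The functions $\phi_n$ are uniformly bounded, so $\|b\|_1=O_p(1)$ and $\en{v}^2=O_p(\lambda)$. By Lemma~\ref{lem:bridge}, $v\rightharpoonup0$ and $\|b^j\|\ge\|\beta^j\|-o_p(1)$ for $j\in J$. Concavity gives $\phi_n(s)\ge(s/t)\phi_n(t)$ for $0\le s\le t$ with $t>0$. Hence $\phi_n(\|b^j\|)\ge\phi_n(\|\beta^j\|)-o_p(1)$ for $j\in J$. Returning to the display and using Lemma~\ref{lem:bridge}(b), we find
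\[
\|v\|_1=o_p(1),\qquad \en{v}^2=o_p(\lambda),\qquad \phi_n(\|b^i\|)=o_p(1)\quad(i\notin J).
\]

Let $\phi_n(\sqrt\lambda)\ge c>0$ for large $n$, and put $t=\|b^i\|$ with $i\notin J$. With probability tending to one, $t\le\sqrt\lambda$ and so $\phi_n(t)\ge ct/\sqrt\lambda$. In particular $t=o_p(\sqrt\lambda)$. Setting $b^i$ to zero lowers the penalty by at least $ct\sqrt\lambda$. It raises the least squares term by at most
\[
t\big(\|W\|+\|\G\|^{1/2}\en{v}+t\|\G\|/2\big)=t\,o_p(\sqrt\lambda).
\]
Since $b$ is a minimizer, $t=0$ with probability tending to one.

\smallskip
\emph{Necessity of the lower bound.} If it fails, choose $n_1<n_2<\cdots$ such that $\mu_k:=\lambda_{n_k}$ satisfies $\sqrt{\mu_k}+\phi_{n_k}(\sqrt{\mu_k})\le32^{-k}$. In Lemma~\ref{lem:two} take
\[
\eta_l=\sqrt{\mu_l}\,\zeta_l,\qquad X^2=\zeta_0+\sum_{l\ge1}2^{-l}\zeta_l,\qquad \beta_l=2^{-l},
\]
with independent standard normal $\zeta_l$. This model is Gaussian and identifiable, and $\|\beta\|<1$.

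Suppose that the oracle property holds, and take $n=n_k$. With probability tending to one, $\check\beta=(b^1,0)$ with $0<\|b^1\|\le1$. Let $\gamma\ge1$ be a supergradient of the concave function $t\mapsto t+\phi_n(t)$ at $\|b^1\|$. The corresponding tangent line lies above this function. So $b^1$ also minimizes the least squares term plus $\lambda\gamma\|\cdot\|$ over $\cH^1$. Therefore $E_n(rX^1)=\tau b^1$ with $\tau=\lambda\gamma/\|b^1\|\ge\mu_k$.

Since $\Xi=o_p(\lambda)$ and $\sqrt\lambda\le32^{-k}$, Lemma~\ref{lem:two} gives $E_n(rX^2)\ge2t$ with probability tending to one, where $t=4^{-k}\sqrt\lambda/6$. Also $E_n|X^2|^2\le2$ with probability tending to one. Changing the second coefficient from $0$ to $t$ then lowers the least squares term by at least $t^2=16^{-k}\lambda/36$. It raises the penalty by at most $32^{-k}\lambda$. For large $k$ this contradicts minimality.

\smallskip
\emph{Necessity of the upper bound.} Suppose that $\limsup\phi_n(1)=\infty$. Let $A_n$ be the event that both components of $\check\beta$ have norm at least one. In a model from $\mathcal G_M$, on the event $\|W\|\le\lambda$, equation \eqref{eq:expand} and minimality give
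\[
\sum_j\phi_n(\|\check\beta^j\|)\le\phi_n(1)+2M .
\]
On $A_n$ the left side is $2\phi_n(1)$. So whenever $\phi_n(1)>2M$, we have $P(A_n)\le P(\|W\|>\lambda)\le2/(n\lambda^2)$. By Proposition~\ref{prop:uniform}, $\liminf P(A_n)=0$ in an identifiable Gaussian model with $\beta=(2e_1,2)$. The oracle property would require $P(A_n)\to1$ in that model. \eop

\pf{Theorem~\ref{thm:finite}}
1. Let $t$ be a nonzero vector of $p$ nonnegative integers. Put $|t|=\sum_jt_j$, $K_t=\sum_jt_jK_j$ and $H_t=K_t(I+K_t)^{-1}$. Since $K_t\succeq K_j$ whenever $t_j\ge1$,
\[
\tr H_t=\sum_jt_j\tr\{K_j(I+K_t)^{-1}\}\le|t|N^* .
\]
For $0\preceq H\preceq I$ and $x>0$, the inequality of \citet{HKZ} implies that $\boldsymbol\epsilon^\top H\boldsymbol\epsilon\le\sigma^2(2\tr H+3x)$ with probability at least $1-e^{-x}$. Take $x=|t|\log(2p/\alpha)$. There are at most $p^k$ vectors with $|t|=k$. So with probability at least $1-\alpha$, for all $t$,
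\[
\boldsymbol\epsilon^\top H_t\boldsymbol\epsilon/n\le\rho|t|,\qquad \rho=3\sigma^2\{N^*+\log(2p/\alpha)\}/n .
\]

Given $v\ne0$, take $t_j=\lceil\|v^j\|\rceil$, so that $|t|\le\pi(v)$. The Cauchy--Schwarz inequality and \eqref{eq:wood}, with $S=\supp(v)$, give
\[
\ip{W}{v}^2\le\frac{\boldsymbol\epsilon^\top H_t\boldsymbol\epsilon}{n}\Big(\en{v}^2+\lambda\sum_{j\in S}\frac{\|v^j\|^2}{t_j}\Big)\le\rho\,\pi(v)\{\en{v}^2+\lambda\pi(v)\}.
\]
Hence $|\ip{W}{v}|\le\frac14\en{v}^2+\delta\lambda\pi(v)$, where $\delta=\rho/\lambda+\sqrt{\rho/\lambda}$. The lower bound on $\lambda$ says that $\rho/\lambda\le1/(36M^2)$, so $\delta\le1/(5M)$.

Take $v=\check\beta-\beta$. Since $\pi(v)\le\pi(\check\beta)+\pi(\beta)$, minimality gives
\[
\frac{\en{v}^2}{4\lambda}+(1-\delta)\pi(\check\beta)\le(1+\delta)\pi(\beta).
\]
It follows that $\pi(\check\beta)\le\pi(\beta)+1/2$ and $\en{v}^2<4\lambda M\le\omega_n^2$. The second inequality shows that $\check\beta\notin\mathcal B$. The first then forces $\supp(\check\beta)=J$.

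2. By Pinsker's inequality, the total variation distance between $P_b$ and $P_\beta$ is at most $\sqrt n\en{b-\beta}/(2\sigma)$. Take the infimum over $\mathcal B$.

3. If $\max_{j\in J}|\ip{b^j-\beta^j}{\beta^j}|$ is small enough, then $\supp(b)\supseteq J$ and $\|b\|_1>\|\beta\|_1-1/2$. If moreover $\supp(b)\ne J$, then $\pi(b)>\pi(\beta)+1/2$. So this maximum is bounded away from zero on the bounded set $\mathcal B$, and \eqref{eq:sep} applies. \eop

\pf{Theorem~\ref{thm:high}}
For independent centered elements $V_l$ of a Hilbert space and $t>0$, \citet{PS} proved that
\[
E\cosh\Big(t\Big\|\sum_lV_l\Big\|\Big)\le\prod_lE\big(e^{t\|V_l\|}-t\|V_l\|\big).
\]
For $a\in\mathbb R^n$ and $V_l=a_lX_l^j$, our tail assumption bounds the right side by $\exp(C\nu^2t^2\|a\|^2)$. The usual maximal inequality then gives
\[
E\max_{j\le p_n}\Big\|\sum_la_lX_l^j\Big\|\le C\nu\|a\|\sqrt{\log(2p_n)} .
\]
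Condition on the errors and take $a=\boldsymbol\epsilon/n$. This gives $\max_j\|W^j\|=o_p(\lambda)$, so \eqref{eq:key} holds with $\delta_n=\max_j\|W^j\|/\lambda=o_p(1)$. Next take random signs for $a$. The symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT} give
\[
E\sup_{\|v\|_1\le1}\big|E_n|\ip{X}{v}|-E|\ip{X}{v}|\big|\le C\nu\sqrt{\log(2p_n)/n}\to0 ,
\]
where $v$ is supported on the first $p_n$ predictors. Finally, Chernoff's bound gives $\max_jE_n\|X^j\|^2\le2\nu^2$ with probability at least $1-p_n(2e^{-2})^n\to1$.

Put $v=\hat\beta-\beta$. By \eqref{eq:key}, $\|\hat\beta\|_1\le\|\beta\|_1+o_p(1)$ and $\en{v}=o_p(1)$. By the uniform bound above, the $L^1$ norm of $\ip{X}{v}$ for a new observation $X$ is $o_p(1)$. Its $L^4$ norm is at most $C\nu\|v\|_1=O_p(1)$, so its $L^2$ norm is also $o_p(1)$. Condition (N) gives $\|v^{J^c}\|_1=o_p(1)$. With probability tending to one,
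\[
\en{v^J}\le\en{v}+\sqrt2\,\nu\|v^{J^c}\|_1=o_p(1).
\]
Lemma~\ref{lem:ident}(a) for $X^J$ and Lemma~\ref{lem:bridge}(b) now yield $\|v\|_1=o_p(1)$.

The argument following \eqref{eq:key} in the proof of Theorem~\ref{thm:main} gives the oracle property of $\tilde\beta$. It needs Lemma~\ref{lem:bridge}(a) only inside $\cH^J$, where (T0) holds by Lemma~\ref{lem: ident}(b).

It remains to check the two sufficient conditions for (N). Let $b_m$ be as in (N). Under (A2) and (A3), choose $a_k\in\cH^J$ with $\Gamma_0^{1/2}a_k\to C_{JJ}^{-1}\bar g$, where $\Gamma_0=\diag(\Gamma_{jj})_{j\in J}$. Then $\ip{X}{a_k}$ converges in $L^2$ to some $\xi$. The vectors $z^j=E(\xi X^j)$ equal $\beta^j/\|\beta^j\|$ for $j\in J$. For $j\notin J$ they have norm at most $1-\gamma$, for some $\gamma>0$. Therefore
\[
\gamma\|b_m^{J^c}\|_1\le\|b_m\|_1-\sum_j\ip{z^j}{b_m^j}=\|b_m\|_1-\|\beta\|_1-E(\xi\ip{X}{b_m-\beta}),
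\]
and the upper limit of the right side is at most zero.

Under the second condition, $\Gamma_{jj}^{1/2}(b_m^j-\beta^j)\to0$ for $j\in J$. These operators have dense range and the $b_m$ are bounded. Hence $b_m^J\to\beta$ weakly, and Lemma~\ref{lem:bridge}(b) gives (N). \eop

\end{document}
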